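# The price of Lipschitz policies in imitation learning for partially-observed Vlasov–Poisson equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately a policy that reads noisy density sensors can imitate the field-cancelling controller of the Vlasov–Poisson system. Xia, Li and Mou bound the minimal behavior cloning loss in terms of the entropy of the initial distribution. They also derive stability from a small loss when the policy has a bounded Lipschitz constant $L$. We show that exploiting low entropy conflicts with keeping $L$ bounded, and we quantify the conflict.

Let $s$ be the effective noise level and $q$ the velocity decay exponent. One fixed filter with bounded $L$ has loss $O(s^{1-1/(2q)})$ for every initial distribution, which is already below the known entropy bound. For distributions of covering entropy $h$, there is a threshold at $L\approx\sqrt h$, up to logarithmic factors. Below it, no policy improves on the fixed filter in the worst case. Above it, the loss is at most of order $sh^2$, again up to logarithms. For $h=\log(1/s)$ and fixed $L$, the worst-case loss is $s^{1-\Theta(1/L)}$.

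## 1 Introduction

A fusion plasma must be held against instabilities that originate in its velocity distribution. Kinetic theory suggests feedback laws for this task, but they use information that a device cannot measure. Imitation learning offers a way around this: simulate a fully informed expert, then fit a policy that predicts its actions from sensor readings.

Xia, Li and Mou [XLM26a] analyze this approach in two steps. Their stability theorem bounds the electric energy in terms of the cloning loss, with a Grönwall factor that is exponential in $L^2$. Their approximation theorem bounds the cloning loss in terms of the entropy of the initial distribution. The policies in the second theorem, however, come with a Lipschitz bound that grows as a power of the inverse noise level. This leads to our question:

> *How much can a policy with Lipschitz constant $L$ gain from low entropy of the initial distribution?*

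An unconstrained policy can identify a low-entropy state from faint differences spread over a long record. A Lipschitz policy cannot amplify such differences by more than $L$, however long they persist. We measure the consequences in three results.

- **A benchmark.** A fixed filter with bounded $L$ improves the approximation theorem of [XLM26a] by a power of the noise level, without using the initial distribution (Proposition 1).
- **Lower bounds.** There are distributions of entropy about $L^2$ on which no $L$-Lipschitz policy beats this filter, up to logarithms. Entropy $\log(1/s)$ already forces a loss of $s^{1-c/L}$ (Theorem 1).
- **An upper bound.** Every distribution with entropy somewhat below $L^2$ can be exploited by an $L$-Lipschitz policy. The same theorem shows that the order $1/L$ in the exponent is correct (Theorem 2).

### 1.1 Related work

**Imitation learning for plasma control.** Cancellation-based feedback is studied in [LWC25], and [XLM26a] is the closest work to ours. Its sequel [XLM26b] exhibits exponential error amplification for a particular cloned policy, in the spirit of [SPJ25]. Those lower bounds concern what happens after a small loss has been achieved. Ours concern whether it can be achieved.

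**Entropy and robustness in estimation.** Without a Lipschitz constraint, the cumulative filtering error in Gaussian noise is at most twice the entropy times the noise variance [Dun70, GSV05]. Tsipras et al. [TSE+19] observed that accuracy may depend on many weak features which a sup-norm perturbation erases. Robust risk is related to optimal transport in [BCM19]. To our knowledge, the entropy bound for Lipschitz filters in Lemma 4 is new.

**Techniques.** Our upper bound follows Ball's idea of studying Lipschitz extension through reversible chains [Bal92]. It uses the forward–backward martingale decomposition of [LZ88, NPSS06]. The square-root threshold was suggested by an analogy with private query release [HR10]. The lower bounds use two classical objects: nearly orthogonal vectors [Alo09] and graphs of large girth [ES63, Mat96]. Solutions whose field vanishes on a time interval are familiar from plasma echoes [Zil20]. The benchmark filter uses nested confidence intervals, as in [GN97].

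## 2 Problem setup

We use the model of [XLM26a]. On $\mathbb T\times\mathbb R$, with $\mathbb T=\mathbb R/\mathbb Z$,
$$
\partial_tf_t+v\partial_xf_t-(H_t+E_t)\partial_vf_t=0,\qquad \partial_xE_t=1-\rho_t,\qquad \rho_t=\int f_t\,dv,
$$
and $E_t$ has mean zero. The expert applies $H_t=0$ up to time $t_0$ and $H_t=-E_t$ afterwards. All trajectories below are expert trajectories, with $f_0\sim\nu_0$. Fix an integer $q\ge3$ and set
$$
\|f\|_{\mathcal E_q(\lambda)}=\sum_{m\ge0}\frac{\lambda^m}{m!}\max_{|\alpha|=m}\sup_{x,v}(1+|v|)^q|\partial^\alpha f(x,v)|.
$$

**Assumption 1.** Almost surely $f_0$ is *admissible*: it is a probability density with $\|f_0\|_{\mathcal E_q(\lambda_0)}\le B_0$. The constant $B_0$ strictly exceeds the norm of some homogeneous probability density $\mu(v)$.

By [XLM26a, Lemma 2], there is $T^*(q,\lambda_0,B_0)\in(0,1]$ such that, for $t_0\le T^*$,
$$
\sup_{t\le t_0}\|f_t\|_{\mathcal E_q(\lambda_0/4)}\le B_0. \tag{1}
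$$
We fix such a $t_0>0$ and a horizon $T>t_0$. Positive constants $c,C$ depend only on $q,\lambda_0,B_0,\mu,t_0,T$.

### 2.1 Observations and policies

The readings are $\tilde\rho_{i,k}=\rho_{k\eta}(x_i)+W_{i,k}$. Here $x_i=(i-1)/N$ for $1\le i\le N$, and the $W_{i,k}$ are independent $\mathcal N(0,\sigma^2)$ variables. Assume that $k_0=t_0/\eta$ is an integer, and put $k_1=\lfloor T/\eta\rfloor$. Let $\mathcal D_t$ be the matrix of readings at the last $k_0+1$ sampling times up to $t$. A policy $\pi$ has cloning loss
$$
\mathcal R(\pi)=\frac1{T-t_0}\int_{t_0}^T\mathbb E\,\|\pi(\mathcal D_t)+E_t\|_{L^2(\mathbb T)}^2\,dt .
$$

Let $\Pi_L$ consist of the policies whose outputs are $(1+B_0)$-Lipschitz in $x$ and which satisfy
$$
\|\pi(\mathcal D)-\pi(\mathcal D')\|_{L^\infty}\le L\max_{i,k}|\mathcal D_{i,k}-\mathcal D'_{i,k}|. \tag{2}
$$
Write $\mathcal R_L(\nu_0)=\inf_{\pi\in\Pi_L}\mathcal R(\pi)$.

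These are the two Lipschitz conditions in [XLM26a, Assumption 2]. That assumption also asks for a compact parametrization, which costs nothing here. After truncating outputs, the Arzelà–Ascoli theorem gives a finite subclass that approximates $\mathcal R_L(\nu_0)$ to any accuracy, uniformly in $\nu_0$.

### 2.2 Noise level and entropy

Define
$$
s=\sigma^2\eta/N,\qquad \Lambda=\log(1/s).
$$
We work in the regime where noise dominates the discretization errors.

**Assumption 2.** We have $\eta^2\le s\le\eta$, $N\ge C_0\Lambda$ and $s\le s_0$, for a large constant $C_0$ and a small constant $s_0$.

For fixed $\sigma$ and small $\eta$, this allows any $N$ from a multiple of $\log(1/\eta)$ up to $\sigma^2/\eta$. Both assumptions hold throughout the paper.

The *resolution entropy* of [XLM26a] is $H_\varepsilon(\nu_0)=-\int\log\nu_0(\mathbb B_{L^2}(f,\varepsilon))\,d\nu_0(f)$. Their Theorem 2 bounds the minimal loss by a multiple of
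$$
\eta^2+e^{-cN}+\inf_{\Delta\in\eta\mathbb N_+,\ \varepsilon}\Big\{\Delta^{2q-4}+\varepsilon^2+\frac s\Delta\big(H_\varepsilon(\nu_0)+\log(T/\varepsilon)\big)\Big\}. \tag{3}
$$

We also use a worst-case notion. We say that $\nu_0$ has *covering entropy* at most $h$ if there is a set of at most $e^h$ admissible densities that almost surely contains one within $L^1$ distance $\sqrt s$ of $f_0$. A bounded family that depends on $d$ parameters in a Lipschitz way has $h=O(d\Lambda)$. Our main quantity is
$$
\mathcal M(h,L)=\sup\{\mathcal R_L(\nu_0):\ \nu_0\text{ has covering entropy at most }h\}.
$$

## 3 Approximation theory under a Lipschitz constraint

### 3.1 A benchmark that ignores the initial distribution

**Proposition 1.** *There is a policy $\pi\in\Pi_{2^q}$ such that $\mathcal R(\pi)\le Cs^{1-1/(2q)}$ for every $\nu_0$.*

The proof is in Section 4.2.

Even at zero entropy, (3) gives at best $s^{1-1/(2q-3)}$. Proposition 1 is therefore stronger for every $\nu_0$, and (3) does not by itself establish any benefit from low entropy. A benefit must be measured against $s^{1-1/(2q)}$.

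### 3.2 Lower bounds

**Theorem 1.** *Let $L\ge1$.*

*(a) If $\delta\in(0,1]$ and $h\ge CL^2\Lambda\log(2L/\delta)$, then*
$$
\mathcal M(h,L)\ge c\,\Lambda^{-1/(2q)}\,s^{1-1/(2q)+\delta}.
$$

*(b) If $h\ge\Lambda$, then $\mathcal M(h,L)\ge c\,s^{1-c/L}$.*

*In both cases the hard distribution has at most $e^h$ atoms.*

The proof is in Section 4.3. It uses only property (2). It therefore applies to any sensor locations, and to policies that know the time and see the entire record.

With $\delta=1/\Lambda$, part (a) matches Proposition 1 within a factor of order $\Lambda^{1/(2q)}$. Resolution entropy is an average, and for it the conclusion is stronger.

**Corollary 1.** *For every $L\ge1$ there is $\nu_0$ with $H_\varepsilon(\nu_0)\le1$ for all $\varepsilon>0$ and*
$$
\mathcal R_L(\nu_0)\ge\frac{c\,s^{1-1/(2q)}}{L^2\Lambda^{2}\log(2L\Lambda)}.
$$

Thus a bound in terms of $H_\varepsilon$ alone can improve the exponent of Proposition 1 only if $L$ grows as a power of $1/s$.

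### 3.3 Upper bound and the threshold

**Theorem 2.** *For $L\ge100$ and $h\ge\Lambda$,*
$$
\mathcal M(h,L)\le C\,s\,\Lambda h^2\exp\Big(\frac{Ch}{L+L^2/\Lambda}\Big).
$$

The proof is in Section 4.4.

Two consequences follow for $L\ge\max(100,2^q)$ and $h\ge\Lambda$. First, there is a threshold near $L=\sqrt h$:
$$
\begin{aligned}
L^2\le \frac{c\,h}{\Lambda\log h}\quad&\Longrightarrow\quad c\Lambda^{-1/(2q)}s^{1-1/(2q)}\le\mathcal M(h,L)\le Cs^{1-1/(2q)},\\
L^2\ge h\Lambda\quad&\Longrightarrow\quad cs\le\mathcal M(h,L)\le Cs\Lambda h^2 .
\end{aligned}
$$
When $h=s^{-o(1)}$, a polylogarithmic change in $L$ moves the exponent from the distribution-free value $1-1/(2q)$ to the parametric value $1$.

Second, at the entropy of a one-parameter family,
$$
c\,s^{1-c/L}\le\mathcal M(\Lambda,L)\le C\Lambda^3s^{1-C/L}.
$$
No bounded $L$ attains the parametric exponent. A loss of $s\Lambda^{O(1)}$ requires $L\gtrsim\Lambda/\log\Lambda$, and $L=\Lambda$ suffices.

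## 4 Proofs

### 4.1 Reduction to scalar filtering

By (1), the Fourier coefficients of $f_t$ in $x$ satisfy
$$
|\hat f_t(j,v)|\le Ce^{-c|j|}(1+|v|)^{-q}. \tag{4}
$$
This holds for all $t\ge0$, since free streaming changes only their phases. Likewise $0\le\rho_t\le B_0$, so $|\partial_xE_t|\le1+B_0$. The continuity equation and $q\ge3$ give $|\partial_tE_t|\le C$.

For two admissible initial conditions,
$$
\|E_t-\bar E_t\|_{L^\infty}\le\|f_t-\bar f_t\|_{L^1}\le C\|f_0-\bar f_0\|_{L^1}\qquad(t\ge0). \tag{5}
$$
Indeed, before $t_0$ the middle term grows at rate at most $\|E_t-\bar E_t\|_{L^\infty}\|\partial_v\bar f_t\|_{L^1}$, so (1) and Grönwall's inequality apply. After $t_0$ it is constant.

Let $G(x)=-\sum_{1\le j<N/2}\sin(2\pi jx)/(\pi j)$. The classical bound on partial sums of the sawtooth series gives $|G|\le1$. Put
$$
y_k(x)=\frac1N\sum_{i=1}^NG(x-x_i)\,\tilde\rho_{i,k}.
$$
This formula solves the Poisson equation exactly on the modes $|j|<N/2$. By (4), the other modes contribute $O(e^{-cN})$. Hence
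$$
y_k(x)=E_{k\eta}(x)+O(s)+\varsigma\zeta_k,\qquad 0<\varsigma^2\le s/\eta\le1, \tag{6}
$$
where, for each fixed $x$, the $\zeta_k$ are independent standard Gaussians, independent of $f_0$.

**Lemma 1.** *Suppose that for each $x$ there is a map $\Phi_x:\mathbb R^{k_0+1}\to\mathbb R$, $L$-Lipschitz in the sup norm, with*
$$
\eta\sum_{k=k_0}^{k_1}\mathbb E\big(\Phi_x(y_{k-k_0}(x),\dots,y_k(x))-E_{k\eta}(x)\big)^2\le\epsilon .
$$
*Then a policy in $\Pi_L$, depending only on these maps, has loss at most $C(\epsilon+s)$.*

*Proof.* Evaluate $-\Phi_x$ on a finite grid of spacing at most $\eta$, and extend the result as a step function. This policy satisfies (2). By the bounds on $\partial_xE$ and $\partial_tE$, its loss is at most $C(\epsilon+\eta^2)$.

Now apply the $L^2$ projection $P$ onto the closed convex set of $(1+B_0)$-Lipschitz functions. The set contains $-E_t$, so the loss does not increase.

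It remains to show that $P$ preserves (2). Let $g\le g'$, $u=Pg$ and $u'=Pg'$. Test the two variational inequalities with $\min(u,u')$ and $\max(u,u')$, respectively, and add them. This gives
$$
\|(u-u')_+\|_2^2\le\langle g-g',(u-u')_+\rangle\le0 .
$$
So $P$ preserves order. It also commutes with adding constants, and is therefore nonexpansive in $L^\infty$. ∎

### 4.2 Proof of Proposition 1

Fix $x$. Define
$$
(A_Mu)(t)=\frac1M\sum_{l=0}^{M-1}u(t-l\eta),\qquad F_M=I-(I-A_M)^q=A_M\sum_{i=0}^{q-1}(I-A_M)^i .
$$
The filter $F_M$ looks back $q(M-1)$ steps. Its weights have $\ell^1$ norm at most $2^q$ and $\ell^2$ norm at most $2^qM^{-1/2}$.

**Bias.** Let $E^{\rm fs}_t$, $t\in\mathbb R$, be the field of the free-streaming solution through $f_{t_0}$. Set $B_M=(I-A_M)^qE^{\rm fs}(x)$. The density modes of this solution are $\int\hat f_{t_0}(j,v)e^{-2\pi ijv(t-t_0)}dv$. Plancherel's theorem in $t$ and (4) give
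$$
\|B_M\|_{L^2(\mathbb R)}\le\sum_{j\ne0}\Big(\int|\hat f_{t_0}(j,v)|^2\min(2,2\pi|jv|M\eta)^{2q}\,dv\Big)^{1/2}\le C(M\eta)^{q-1/2}.
$$
Since $|B_M'|\le C$, it follows that
$$
\eta\sum_{k=k_0}^{k_1}B_M(k\eta)^2\le C(M\eta)^{2q-1}+C\eta^2. \tag{7}
$$

**The estimator.** The bias formula does not apply to a filter that reaches back before $t_0$, and the policy has no clock. We therefore combine several widths.

Let $M_*$ be the power of two with $M_*\eta\in(s^{1/(2q)}/2,\,s^{1/(2q)}]$. For small $s$, the filter $F_{M_*}$ fits in the window. Let $M$ range over powers of two, and put $R_M=2^{q+1}\varsigma\sqrt{\Lambda/M}$. At step $k$, define
$$
U_1=y_k,\qquad U_{2M}=\operatorname{median}\{U_M-R_M,\ (F_{2M}y)_k,\ U_M+R_M\},
$$
and output $U_{M_*}$. A median is $1$-Lipschitz in the sup norm, so this estimator is $2^q$-Lipschitz.

**Error.** Write $e_M=|U_M-E_{k\eta}(x)|$ and $\epsilon_M=|(F_My)_k-E_{k\eta}(x)|$. Then
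$$
e_1=\epsilon_1,\qquad e_{2M}\le\max\{\epsilon_{2M},\,e_M-R_M\},\qquad e_{2M}\le e_M+R_M .
$$
For every $M\le M_*$ we obtain
$$
e_{M_*}\le\epsilon_M+\max_{M'<M}(\epsilon_{M'}-R_{M'})_++CR_M\mathbf 1\{M<M_*\}.
$$

For $k=k_0+n$, take the largest $M\le M_*$ with $q(M-1)\le n$. If $M<M_*$, then $M\ge(n+1)/(2q)$. Every filter of width $M'\le M$ sees only free streaming, so its bias is $-B_{M'}(k\eta)+O(s)$. Also, $R_{M'}$ is at least $2\sqrt\Lambda$ times the standard deviation of its noise. Gaussian tail bounds now give
$$
\mathbb E[e_{M_*}^2\mid f_0]\le C\Big(\frac{\varsigma^2}{M_*}+\frac{\varsigma^2\Lambda}{n+1}+\sum_{M'\le M_*}B_{M'}(k\eta)^2+s\Big).
$$
Sum over $k$ with weight $\eta$. By (6) and (7), the total is at most
$$
C\Big(\frac s{M_*\eta}+(M_*\eta)^{2q-1}+s\Lambda^2\Big)\le Cs^{1-1/(2q)}.
$$
Lemma 1 completes the proof. ∎

### 4.3 Proofs of Theorem 1 and Corollary 1

Each hard trajectory is a single density wave whose phase changes from one time slot to the next. We first isolate the combinatorial structure that is needed.

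A *phase code* of length $K$ consists of a finite set $Z$, functions $\phi_1,\dots,\phi_K:Z\to\mathbb R$, and sets $\mathcal P_1,\dots,\mathcal P_K$ of pairs from $Z$. Each $z$ lies in at most two pairs of each $\mathcal P_j$. Every $\{z,z'\}\in\mathcal P_j$ must satisfy
$$
|\phi_j(z)-\phi_j(z')|=\pi,\qquad|\phi_i(z)-\phi_i(z')|\le\frac1{10L}\quad(i\ne j). \tag{8}
$$
The *degree* of the code is $\kappa=|Z|^{-1}\sum_j|\mathcal P_j|$.

**Lemma 2.** *Let $K_*=\lfloor c_0(s\Lambda)^{-1/(2q)}\rfloor$, with $c_0$ a small constant. Given a phase code of length $K\le K_*$ and degree $\kappa$, there is a distribution $\nu_0$ on at most $|Z|$ admissible densities with $\mathcal R_L(\nu_0)\ge c\kappa s$.*

We prove the lemma in Section 4.3.1, after applying it.

**Part (a).** Take $K=K_*$ and $D=\lceil CL^2\Lambda\rceil$. By Hoeffding's inequality and a union bound, there are $u_1,\dots,u_K\in\{\pm1\}^D$ with $|\langle u_i,u_j\rangle|\le D/(10\pi L)$ for $i\ne j$. Set
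$$
R=\Big\lceil\frac{2D}{\delta\Lambda}\Big\rceil\ge2,\qquad Z=\{1,\dots,R\}^D,\qquad\phi_j(z)=\frac\pi D\langle z,u_j\rangle .
$$
Let $\mathcal P_j$ consist of all pairs $\{z,z+u_j\}\subset Z$. Then (8) holds, and
$$
\kappa=K_*(1-1/R)^D\ge K_*e^{-2D/R}\ge K_*s^\delta .
$$
Since $\log|Z|=D\log R\le CL^2\Lambda\log(2L/\delta)$, Lemma 2 proves (a).

**Part (b).** Put $g=\lceil10\pi L\rceil$ and $d=\lfloor K_*^{1/(g+1)}\rfloor$. On a set $Z$ of $2d^g\le1/s$ vertices, take an edge-maximal graph with all degrees at most $d$ and no cycle of length at most $g$.

If $d=1$, this graph is a single edge. If $d\ge2$, any two vertices of degree below $d$ are within distance $g-1$, since otherwise they could be joined. So there are at most $1+d+\dots+d^{g-1}\le d^g$ such vertices. In both cases the number $K$ of edges satisfies $d^{g+1}/2\le K\le d^{g+1}\le K_*$.

For the $j$-th edge $\{z_j,z_j'\}$, let $\operatorname{dist}_j$ be the graph distance after that edge is deleted. Set
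$$
\phi_j(z)=\frac\pi g\min\{g,\operatorname{dist}_j(z,z_j)\},\qquad\mathcal P_j=\{\{z_j,z_j'\}\}.
$$
The absence of short cycles gives $\operatorname{dist}_j(z_j',z_j)\ge g$. For $i\ne j$, the two vertices remain adjacent when edge $i$ is deleted. Hence (8) holds. The degree is $\kappa\ge d/4\ge cs^{-c/L}$, and Lemma 2 proves (b). ∎

**Corollary 1.** Apply (a) with $\delta=1/\Lambda$ and $h=CL^2\Lambda\log(2L\Lambda)$. Give the resulting distribution weight $p=1/(4h)$, and put the remaining weight on $\mu$. The mixture has Shannon entropy at most $\log2+ph<1$, which bounds $H_\varepsilon$ for every $\varepsilon$. Its loss is at least $p$ times the bound in (a). ∎

#### 4.3.1 Proof of Lemma 2

We may assume $\mu(v)\ge c(1+|v|)^{-q}$. To arrange this, mix $\mu$ with a small multiple of the density proportional to $(v^2+(4\lambda_0+1)^2)^{-q/2}$. That density has finite norm by Cauchy's estimates, so the norm of the mixture stays below $B_0$.

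**The trajectories.** Divide $[t_0,T]$ into $K$ slots of length $\Delta=(T-t_0)/K\ge\eta$, with left endpoints $\tau_j$. Fix $\psi\in C_c^\infty(0,1)$ with $0\le\psi\le1$ and $\psi=1$ on $[1/4,3/4]$. Define $a>0$ by $a^2\Delta=s/8$. For signs $\xi_j$ chosen below, set
$$
u_z(t)=a\sum_{j=1}^K\xi_je^{i\phi_j(z)}\psi\Big(\frac{t-\tau_j}\Delta\Big),\qquad g_z(v)=\int u_z(t)e^{2\pi ivt}\,dt,
$$
$$
f_0^z(x,v)=\mu(v)+\operatorname{Re}\big(e^{2\pi ix}g_z(v)\big).
$$
By Fourier inversion, $f_0^z(x-vt,v)$ has spatial density
$$
\rho_t^z(x)=1+\operatorname{Re}\big(u_z(t)e^{2\pi ix}\big). \tag{9}
$$
Its field vanishes on $[0,t_0]$, so it solves the uncontrolled nonlinear system there. It is therefore the expert trajectory for all $t\ge0$.

**Admissibility.** Write
$$
g_z(v)=a\Delta\,\check\psi(\Delta v)\,Q_z(v),\qquad \check\psi(w)=\int\psi(t)e^{2\pi iwt}dt,\qquad Q_z(v)=\sum_j\xi_je^{i\phi_j(z)}e^{2\pi iv\tau_j}.
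$$
Up to a unimodular factor, $Q_z$ is a polynomial of degree below $K$ in $e^{2\pi iv\Delta}$. By Bernstein's inequality, its supremum is at most twice its maximum over $8K$ equally spaced points of the circle.

For independent uniform signs and fixed $z$, Hoeffding's inequality then gives $\sup|Q_z|\le C\sqrt{K\Lambda}$ with probability at least $3/4$. Call $z$ *good* when this holds. By averaging, we can fix the signs so that at least half of the $\kappa|Z|$ pairs have two good members.

For good $z$, Bernstein's inequality for functions of exponential type gives $|Q_z^{(m)}|\le C(2\pi T)^m\sqrt{K\Lambda}$. Integration by parts gives $(1+|w|)^q|\check\psi^{(m)}(w)|\le C^{m+1}$. We also have $a\Delta\sqrt K\le C\sqrt s$ and $1+|v|\le CK(1+|\Delta v|)$. Hence
$$
(1+|v|)^q|g_z^{(m)}(v)|\le C^{m+1}\sqrt{s\Lambda}\,K^q\le C^{m+1}c_0^q\qquad(m\ge0).
$$
Thus $\|f_0^z-\mu\|_{\mathcal E_q(\lambda_0)}\le Cc_0^q$. For small $c_0$, the function $f_0^z$ is positive and admissible.

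Define $\nu_0$ by drawing $z$ uniformly from $Z$, and returning $f_0^z$ if $z$ is good and $\mu$ otherwise.

**The loss.** Fix a good pair $\{z,z'\}\in\mathcal P_j$. By (8) and (9), the two mean records differ entrywise by at most $a/(10L)$ outside slot $j$. Inside slot $j$, their squared Euclidean distance is at most
$$
(2a)^2N\cdot2\Delta/\eta=\sigma^2 .
$$
By Pinsker's inequality, the readings in slot $j$ can be coupled to agree with probability at least $1/2$. Use identical noise outside the slot. When the readings in slot $j$ agree, (2) shows that the two outputs of the policy differ by at most $a/10$.

On the middle half of slot $j$, however,
$$
\|E_t^z-E_t^{z'}\|_{L^2}=\frac a{\pi\sqrt2}\ge\frac a5 .
$$
At such times, the expected squared errors under $z$ and $z'$ sum to at least $\frac12\cdot\frac12(a/10)^2=a^2/400$.

Integrate over this half slot and sum over good pairs. Each $(z,j)$ is counted at most twice, so
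$$
(T-t_0)\,\mathcal R(\pi)\ge\frac1{2|Z|}\cdot\frac{\kappa|Z|}2\cdot\frac{a^2\Delta}{800}\ge c\kappa s. \qquad∎
$$

### 4.4 Proof of Theorem 2

The proof rests on two lemmas about an arbitrary finite family of signals. Their common setting is as follows.

Let $J\ge3$, and let $w$ be a random element of a finite set $\mathcal W\subset\mathbb R^J$. Let $Y=w+\zeta$, where $\zeta\sim\mathcal N(0,I_J)$ is independent of $w$. Fix an integer $m\ge1$ and numbers
$$
\bar h\ge\max\{\log|\mathcal W|,\log J\},\qquad\ell\ge100\min\{m,\sqrt{m\log J}\}.
$$
A *state at time $j$* is a pair $X=(w,y)\in\mathcal W\times\mathbb R^j$. We call $w$ its signal and $y$ its record. Let $P_j$ be the law of $(w,Y_1,\dots,Y_j)$. Two states at time $j$ are in *$r$-conflict* if
$$
|w_j-w_j'|>r\qquad\text{and}\qquad\|y-y'\|_\infty\le2r/\ell .
$$

Conflicts obstruct accurate Lipschitz estimation. The first lemma says that no family of couplings produces many of them.

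**Lemma 3.** *For each $j\le J$, let $\Gamma_j$ be a symmetric coupling of $P_j$ with itself. For $0<r\le4\sqrt{\bar h}$,*
$$
\sum_{j=1}^J\Gamma_j(r\text{-conflict})\le C\,m\bar h\,e^{6\bar h/m}/r^2 .
$$

The second lemma turns this into an estimator by duality.

**Lemma 4.** *There are maps $\Psi_j:\mathbb R^j\to\mathbb R$, each $\ell$-Lipschitz in the sup norm, with*
$$
\sum_{j=1}^J\mathbb E\big(\Psi_j(Y_1,\dots,Y_j)-w_j\big)^2\le C\,m\bar h\,e^{6\bar h/m}\log J .
$$

The proofs are in Sections 4.4.1 and 4.4.2. We now deduce the theorem.

Fix $x$. Let $\bar f_0$ be the first density in the cover that lies within $\sqrt s$ of $f_0$, and let $\bar E$ be its field. Take $J=k_0$. Draw $n$ uniformly from $\{0,\dots,k_1-1\}$, independently of $f_0$, and set
$$
w=\big(\bar E_{(n+j)\eta}(x)/\varsigma\big)_{j=1}^J .
$$
We may take $\bar h=h+\log k_1\le Ch$, and we have $\log J\le\Lambda$. Choose
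$$
m=\Big\lfloor\min\Big\{h,\ \max\Big(\frac L{100},\frac{L^2}{10^4\Lambda}\Big)\Big\}\Big\rfloor,\qquad\ell=100\min\{m,\sqrt{m\Lambda}\}\le L .
$$
With the maps from Lemma 4, define the time-homogeneous, $\ell$-Lipschitz estimator
$$
\Phi_x(y_{k-k_0},\dots,y_k)=\frac\varsigma J\sum_{j=1}^J\Psi_j\big(y_{k-j+1}/\varsigma,\dots,y_k/\varsigma\big).
$$

First apply it to the idealized data $\bar E_{k\eta}(x)+\varsigma\zeta_k$, with target $\bar E_{k\eta}(x)$. For each fixed $j$, the offsets $k-j$ with $k_0\le k\le k_1$ are distinct elements of $\{0,\dots,k_1-1\}$. By Jensen's inequality and Lemma 4, the squared errors, summed over $k$ with weight $\eta$, have expectation at most
$$
\frac{\eta\varsigma^2k_1}J\cdot Cm\bar he^{6\bar h/m}\log J\le Cs\Lambda h^2\exp\Big(\frac{Ch}{L+L^2/\Lambda}\Big).
$$
By (5) and (6), the actual data and target differ from the idealized ones by at most $C\sqrt s$. Passing to them at most doubles the bound and adds $C\ell^2s\le Cs\Lambda h$. Lemma 1 completes the proof. ∎

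#### 4.4.1 Proof of Lemma 3

Set
$$
b=640\bar h/r^2\ge1,\qquad\theta=\frac{e^{-6\bar h/m}}{4b}.
$$
We construct a process that occasionally jumps across a conflict. We then show that it rarely jumps $m$ times, because its final signal would have to encode too much about the jump times.

**Step 1: the process.** Start from a signal drawn from the law of $w$, with an empty record. At each time $j=1,\dots,J$, do the following.

1. Append to the record of $X_{j-1}$ the $j$-th coordinate of its signal plus fresh standard Gaussian noise. Call the result $X_j^-$.
2. Draw a partner $X_j'$ from $\Gamma_j(\cdot\mid X_j^-)$. If the two states are in $r$-conflict, declare $j$ *active* with probability $\theta$.
3. Toss a fair coin. If $j$ is active and the coin shows heads, set $X_j=X_j'$ and call $j$ a *jump*. Otherwise set $X_j=X_j^-$.

If $X_{j-1}\sim P_{j-1}$, then $X_j^-\sim P_j$. Both $\Gamma_j$ and the conflict relation are symmetric. So $(X_j^-,X_j')$ is exchangeable given the activity indicator and the coin. By induction, $X_j^-$ and $X_j$ both have law $P_j$.

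Exchangeability also describes the process backward in time. Given $X_j$ and all later steps, we generate step $j$ by applying operations 2 and 3 to $X_j$. The outcome is $X_j^-$, and deleting its last observation gives $X_{j-1}$.

Fix $k\le J$, and let $\mathcal A_k$ be the event that exactly $m$ jumps occur up to time $k$. We will prove
$$
\mathbb P(\mathcal A_k)\le CJ^{-2}. \tag{10}
$$
It follows that at least $m$ jumps occur with probability at most $C/J$. The expected number of jumps is then at most $m+C$. That expectation equals $\frac\theta2\sum_j\Gamma_j(r\text{-conflict})$, so (10) implies the lemma.

**Step 2: the record moves little.** We claim that on $\mathcal A_k$, outside an event of probability $CJ^{-2}$, the following holds.

> (∗) For every $j\le k$, the records of $X_j^-$ and $X_j$ are within $r/4$ of the record of $X_k$ in each coordinate $i\le j$.

If $m\le\log J$, then $\ell\ge100m$. Each jump changes a coordinate by at most $2r/\ell$, so (∗) holds on all of $\mathcal A_k$.

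Suppose now that $m>\log J$, so that $\ell^2\ge10^4m\log J$. The probability that $\mathcal A_k$ occurs with more than $16m$ active times up to $k$ is at most
$$
\mathbb P\big(\mathrm{Bin}(16m,1/2)\le m\big)\le e^{-2m}\le J^{-2}.
$$

Fix a coordinate $i$. At an active time $l\ge i$, take the midpoint of the $i$-th observations of the two partners. Let $\alpha_l$ and $\beta_l$ be the deviations from this midpoint of the $i$-th observations of $X_l$ and $X_l^-$, respectively. At inactive times, set both to zero. Step $l$ changes coordinate $i$ by $\alpha_l-\beta_l$, and $|\alpha_l|,|\beta_l|\le r/\ell$.

In forward time, $\alpha_l$ is symmetric given everything that precedes the coin toss. Hence, for each real $\lambda$,
$$
\exp\Big(\lambda\sum_l\alpha_l-\frac{\lambda^2r^2}{2\ell^2}\sum_l\mathbf 1\{l\text{ active}\}\Big)
$$
is a supermartingale in the upper summation limit. For each $j\ge i$, it follows that
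$$
\mathbb P\Big(\Big|\sum_{l=j}^k\alpha_l\Big|>\frac r8,\ \text{at most $16m$ active times up to }k\Big)\le2e^{-\ell^2/(2048m)}\le2J^{-4}.
$$
In backward time, the same argument applies to $\beta_l$. A union bound over $i$ and $j$ proves the claim.

**Step 3: close records have close signals.** For $w,u\in\mathcal W$, let
$$
S_l(w,u)=\{i\le l:|w_i-u_i|>r/2\}.
$$
Call a state $(w,y)$ at time $j$ *typical* if, for all $u\in\mathcal W$ and $l\le j$,
$$
\Big|\sum_{i\in S_l(w,u)}\operatorname{sign}(w_i-u_i)(y_i-w_i)\Big|\le\sqrt{10\bar h\,|S_l(w,u)|}.
$$
Under $P_j$, this fails with probability at most $2Je^{\bar h}e^{-5\bar h}\le2J^{-3}$. Thus all $X_j^-$ and $X_j$ are typical, except with probability $4J^{-2}$.

Assume that they are typical and that (∗) holds. Let $u$ be the signal of $X_k$. Let $w$ be the signal of $X_j^-$ or of $X_j$, where $j\le k$, and put $S=S_j(w,u)$. Split $w_i-u_i$ into the two noise terms and the difference of the records. This gives
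$$
\frac r2|S|\le\sum_{i\in S}|w_i-u_i|\le\frac r4|S|+2\sqrt{10\bar h|S|},
$$
so $|S|\le b$.

Let $S^*(w,u)$ consist of the $\lfloor b\rfloor$ smallest elements of $S_J(w,u)$, or all of them if there are fewer. Consider a jump at time $j\le k$, with signals $w^-$ before it and $w^+$ after it. Since $|w_j^--w_j^+|>r$, one of these two values is more than $r/2$ from $u_j$. The bound $|S|\le b$ then gives
$$
j\in S^*(w^-,u)\qquad\text{or}\qquad j\in S^*(w^+,u). \tag{11}
$$

**Step 4: the jumps are unlikely to satisfy (11).** Fix $u\in\mathcal W$ and run the process forward. The signal is constant between jumps. So at the start, and just after each jump, the set $S^*(w^-,u)$ for the next jump is already known.

Each time is a jump with conditional probability at most $\theta$. The next jump therefore falls in this set with conditional probability at most $\theta b$. Consequently, at least $m/2$ of the first $m$ jumps satisfy the first alternative in (11) with probability at most
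$$
2^m(\theta b)^{m/2}=e^{-3\bar h}.
$$
A union bound over $u$ gives $e^{-2\bar h}\le J^{-2}$.

For the second alternative, run the process backward from $X_k$. Now $u$ is known from the start, and $S^*(w^+,u)$ is known before the corresponding jump is reached. The same bound $e^{-3\bar h}$ applies.

On $\mathcal A_k$, outside the exceptional events of Steps 2 and 3, one of the alternatives holds for at least $m/2$ jumps. This proves (10). ∎

#### 4.4.2 Proof of Lemma 4

On pairs of states at time $j$, define the bounded, continuous, symmetric cost
$$
c_j(X,X')=\big(|w_j-w_j'|-\ell\|y-y'\|_\infty\big)_+^2 .
$$
Let $V_j=\sup_\Gamma\int c_j\,d\Gamma$, where $\Gamma$ ranges over couplings of $P_j$ with itself. Symmetric couplings give the same supremum.

**From couplings to an estimator.** Kantorovich duality [Vil03, Theorem 1.3] states that $V_j$ is the infimum of $\int(\varphi+\varphi')\,dP_j$ over bounded continuous functions satisfying $\varphi(X)+\varphi'(X')\ge c_j(X,X')$ everywhere. Choose a pair within $1/J$ of the infimum. Taking $X=X'$ shows that $\varphi+\varphi'\ge0$, so we may set $e=\sqrt{(\varphi+\varphi')/2}$.

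By symmetry, $e(X)^2+e(X')^2\ge c_j(X,X')$. Therefore
$$
e(X)+e(X')\ge|w_j-w_j'|-\ell\|y-y'\|_\infty .
$$
It follows that McShane's formula
$$
\Psi_j(y)=\inf_{X'=(w',y')}\big\{w_j'+e(X')+\ell\|y-y'\|_\infty\big\}
$$
defines an $\ell$-Lipschitz map with $|\Psi_j(y)-w_j|\le e(X)$ for every $X=(w,y)$. Its mean squared error is at most $V_j+1/J$.

**Bounding $\sum_jV_j$.** Fix symmetric couplings $\Gamma_j$. Sort the pairs with $c_j>0$ according to their gap $\gamma=|w_j-w_j'|$.

- Gaps $\gamma\le\sqrt{\bar h/J}$ contribute at most $\bar h$ in total.
- Since $\ell\ge2$, a pair with $c_j>0$ has $\gamma\le4\max\{|y_j-w_j|,|y_j'-w_j'|\}$. Gaps $\gamma>8\sqrt{\bar h}$ therefore contribute at most $32J\,\mathbb E[\zeta_1^2\mathbf 1\{|\zeta_1|>2\sqrt{\bar h}\}]\le C$.
- The remaining gaps lie in $O(\log J)$ intervals $(r,2r]$ with $r\le4\sqrt{\bar h}$. A pair with $c_j>0$ and $\gamma\in(r,2r]$ is in $r$-conflict and costs at most $4r^2$. By Lemma 3, each interval contributes at most $Cm\bar he^{6\bar h/m}$.

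Adding these contributions proves the lemma. ∎

## 5 Discussion

The constant $L$ that governs the stability guarantee of [XLM26a] also limits how much structure a policy can use. Up to logarithms, a policy can always exploit covering entropy below $L^2$. Above that level, it may be unable to improve on a filter that uses no demonstrations at all.

Several gaps remain. The threshold is located only up to logarithmic factors. Above it, we obtain $sh^2$ where unconstrained filtering suggests $sh$, and the difference affects the exponent once $h$ is a power of $1/s$. The policy in Theorem 2 comes from duality, so we give no efficient way to learn it.

The lower bounds concern the cloning loss and do not exclude stabilization by other means. They also use the polynomial velocity tails that Assumption 1 permits. The corresponding trade-off for Maxwellian tails remains open.
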